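# A STORAGE THRESHOLD FOR THE SOLUTION OF LARGE ILL-CONDITIONED LINEAR SYSTEMS FROM INEXACT RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with the number of evaluations needed to solve $Ax+g=0$, where $A$ is a real symmetric $n\times n$ matrix with spectrum in $[1/\kappa,1]$. The matrix is accessible only through residuals and products which carry a worst-case normwise relative error $\zeta$. A method keeps $S$ bits between evaluations. It is otherwise arbitrary and may be randomized.

Let $n\le\kappa\le n^{O(1)}$ and $\zeta\ge n^{-o(1)}$. We prove that if $S\le n^{2-\gamma}$ for a fixed $\gamma>0$, then $\kappa^{1/2-o(1)}$ evaluations are necessary. Thus the exponent of the Chebyshev method cannot be improved, even when $\sqrt\kappa$ is an arbitrarily high power of $n$. For $\zeta\le(\log\kappa)^{-2}$ this exponent is attained with $O(n\log^2\kappa)$ bits, whereas with $O(n^2\log\kappa)$ bits only $O(n\log\kappa)$ evaluations are needed. The lower bound requires $\kappa\zeta\gg1$ and does not cover exact residuals.

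## 1. INTRODUCTION

A direct method stores about $n^2$ numbers, and its operation count does not depend on the condition number $\kappa$. The Chebyshev method stores a few vectors and takes about $\sqrt\kappa$ steps. Woźniakowski (1975) asked whether the accuracy of an iteration can be independent of $\kappa$. He showed that for the Chebyshev method it is not, even if the residuals are evaluated in higher precision before they are rounded.

We ask the corresponding question about cost, for all methods at once. Suppose that every residual has a small relative error. Can any method combine the storage of an iteration with a cost which is insensitive to $\kappa$?

The known optimality theorems do not answer this. The bound $\sqrt\kappa$ goes back to Nemirovsky and Yudin (1983) and Traub and Woźniakowski (1984). For randomized methods see Braverman et al. (2020), Chewi et al. (2024), Dereziński, Epperly and Meyer (2026) and Shamir (2026). These bounds stop at $n$ steps, since $n$ exact products determine $A$. Lower bounds under relative errors, with no restriction on storage, are studied by Vasin and Gasnikov (2026).

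The role of storage was posed as a problem for convex optimization by Woodworth and Srebro (2019). Tradeoffs are now known for nonsmooth convex functions and for feasibility problems; see Marsden et al. (2022), Blanchard, Zhang and Jaillet (2023), Chen and Peng (2023), Blanchard (2024) and Yu and Blanchard (2026). For linear equations they are known when the equations arrive one at a time; see Sharan, Sidford and Valiant (2019) and Dagan, Kur and Shamir (2019). We know of no earlier tradeoff of this kind for arbitrary methods which choose their own matrix-vector products.

In Section 2 we define methods with $S$ bits of storage and worst-case relative residual error $\zeta$. Section 3 contains two auxiliary estimates.

In Section 4 we construct a random matrix $B$ for which $\ell K$ slightly perturbed products do not suffice to find $K$ directions close to the kernel. The probability of an exception decreases exponentially in $K$ times the rank of $B$.

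Section 5 contains the main result. If $S\le n^{2-\gamma}$, $\zeta\ge n^{-o(1)}$, $\kappa\ge n$ and $\log\kappa=o(\log^2n/\log\log n)$, then every method needs $\kappa^{1/2-o(1)}$ evaluations. In particular, in fixed precision no method with this storage has a cost polynomial in $n$ and $\log\kappa$.

In Section 6 we show, for $\zeta\le(\log\kappa)^{-2}$, that both the exponent $1/2$ and the storage threshold $n^2$ are sharp. For example, let $\kappa=n^{10}$ and $\zeta=(\log\kappa)^{-2}$. Then $n^{5+o(1)}$ evaluations are necessary and sufficient whether we have $n^{1.01}$ bits or $n^{1.99}$ bits. With $O(n^2\log n)$ bits, $O(n\log n)$ evaluations suffice.

## 2. METHODS WITH BOUNDED STORAGE

Consider the system

$$(2.1)\quad Ax+g=0,\qquad A=A^T,\qquad \kappa^{-1}I\le A\le I,$$

where $g\in\mathbb R^n$ is a fixed unit vector. Let $\alpha=-A^{-1}g$. Norms are Euclidean or spectral unless marked otherwise, and logarithms are natural.

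An *evaluation* at a query $(x,\theta)\in\mathbb R^n\times\mathbb R$ returns any vector $r$ such that

$$(2.2)\quad \|r-(Ax+\theta g)\|\le\zeta\,\|Ax+\theta g\|,\qquad 0<\zeta<1 .$$

Thus $\theta=1$ gives a residual and $\theta=0$ gives a product. For $\theta=1$ this is the error model (5.4) of Woźniakowski (1975) with the perturbation of $A$ set to zero. Allowing that perturbation can only make the problem harder. In optimization, (2.2) is the gradient oracle with relative error for a quadratic function.

A *method with storage $S$* has a state in $\{0,1\}^S$, and works as follows.

* At step $k$ the query is an arbitrary function of $k$ and the state.
* The next state is an arbitrary function of $k$, the state and the answer.
* The result $\bar x$ is a function of the last state.

These functions are measurable. They may depend on $n,\kappa,\zeta,g$ and on a random seed which is not counted in $S$. Queries need not lie in a Krylov space, and arithmetic within a step is exact and free.

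The method *solves* (2.1) if

$$(2.3)\quad \|\bar x-\alpha\|\le\tfrac12\|\alpha\|$$

holds with probability at least $2/3$, for every $A$ in (2.1) and every rule of answering which satisfies (2.2). A rule may depend on $A$ and on the queries made so far. Let $N(n,\kappa,\zeta,S)$ be the least number of steps of such a method.

For a matrix $Y$ we write $\operatorname{vol}Y=\det(Y^TY)^{1/2}$, and $\sigma_1(Y)\ge\sigma_2(Y)\ge\dots$ are its singular values.

## 3. TWO AUXILIARY ESTIMATES

Let $\ell\ge2$, let $T_m$ be the Chebyshev polynomial of the first kind, and put

$$\Phi(y)=T_m\Big(\frac{2y-\ell^2-1}{\ell^2-1}\Big).$$

Denote the reciprocals of the zeros of $\Phi$ by

$$(3.1)\quad \lambda_1,\dots,\lambda_m\in(\ell^{-2},1).$$

A polynomial of high degree can vanish at all these points. The first lemma shows that very small neighborhoods of them are nearly as restrictive as the whole interval. Such neighborhoods were introduced into rounding error analysis by Greenbaum (1989), and degree bounds on them were proved by Musco, Musco and Sidford (2018).

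**Lemma 3.1**

Let $0<\omega\le1$ and $m\ge\ell\log(4\ell^2/\omega)$. For every polynomial $f$ of degree at most $\nu$ there are real $\lambda_i'$ with $|\lambda_i'-\lambda_i|\le\omega$ such that

$$(3.2)\quad |f(0)|\le e^{4\nu/\ell}\prod_{i=1}^m|f(\lambda_i')|^{1/m}.\qquad\blacksquare$$

**Proof**

Assume $f(0)\ne0$ and put $\tau=\omega/\ell^2$. For $w\in[-\tau,\tau]$ the equation $\Phi(y)=w$ has $m$ roots $y_i(w)\in(1,\ell^2)$. From $T_m(\cos\varphi)=\cos m\varphi$ we get $|y_i(w)-y_i(0)|\le\ell^2\tau$. Hence $|1/y_i(w)-\lambda_i|\le\omega$.

Write $y^\nu f(1/y)=f(0)\prod_{j=1}^\nu(y-s_j)$. Then

$$\prod_{i=1}^m|f(1/y_i(w))|=|f(0)|^m\,\frac{\prod_{j=1}^\nu|w-\Phi(s_j)|}{|w-\Phi(0)|^\nu}.$$

The numerator is the modulus of a monic polynomial in $w$. By the extremal property of Chebyshev polynomials it is at least $(\tau/2)^\nu$ for some $w\in[-\tau,\tau]$. Moreover,

$$|w-\Phi(0)|\le2\Big(\frac{\ell+1}{\ell-1}\Big)^m\le2e^{3m/\ell},\qquad \tau/4\ge e^{-m/\ell}.$$

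This gives (3.2) with $\lambda_i'=1/y_i(w)$. ■

For a $d\times h$ matrix $W$ of rank $h$ define

$$\Psi(W)=\sum_{j=1}^h\log_+\frac{\sigma_j(W)}{32\sqrt d}+\sum_{j=1}^h\log_+\frac{\sqrt d}{32\,\sigma_j(W)},$$

where $\log_+=\max(\log,0)$. For every $h\times k$ matrix $Y$ we have

$$(3.3)\quad (\sqrt d/32)^ke^{-\Psi(W)}\operatorname{vol}Y\le\operatorname{vol}(WY)\le(32\sqrt d)^ke^{\Psi(W)}\operatorname{vol}Y .$$

**Lemma 3.2**

If $W$ has independent $N(0,1)$ entries, $d\ge8$ and $h\le d/4$, then $\mathbb E\,e^{d\Psi(W)/8}\le2$. ■

**Proof**

Take a $\frac12$-net of the unit sphere of $\mathbb R^h$ with at most $5^h$ points. Let $Z$ be any matrix with $h$ independent columns. We can choose $v_1,v_2,\dots$ successively from the net so that the distance of $Zv_i$ from the span of $Zv_1,\dots,Zv_{i-1}$ is at least $\sigma_i(Z)/2$. Indeed, projecting out this span leaves a matrix of norm at least $\sigma_i(Z)$.

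Orthonormalizing the unit vectors $v_i$ does not decrease the volume of their images. Thus

$$(3.4)\quad \sigma_1(Z)\cdots\sigma_j(Z)\le2^j\max_V\operatorname{vol}(ZV),$$

where $V$ runs over a fixed family of at most $5^{hj}$ matrices with $j$ orthonormal columns.

Fix $V$. For $Z=W$, $\operatorname{vol}(ZV)$ is a product of $j$ independent $\chi$ variables with at most $d$ degrees of freedom. For $Z=(W^TW)^{-1/2}$ it is the reciprocal of such a product with at least $d-h$ degrees of freedom. Both facts follow by rotating $V$ to coordinate vectors and applying Gram-Schmidt to $W$.

Put $q=d/4\ge\max(h,2)$. We have $\mathbb E\chi_k^q\le(k+q)^{q/2}$, and $\mathbb E\chi_k^{-q}\le(k-q)^{-q/2}$ for $k>q$. Hence (3.4) gives, both for $Z=W/(32\sqrt d)$ and for $Z=\sqrt d\,(W^TW)^{-1/2}/32$,

$$\mathbb E\,(\sigma_1(Z)\cdots\sigma_j(Z))^q\le(10\sqrt2/32)^{qj}\le2^{-qj}.$$

Each of the two sums in $\Psi$ is the logarithm of the largest of these products over $j\ge0$. So the exponential of $q$ times either sum has expectation at most $\sum_{j\ge0}2^{-qj}\le2$. The Schwarz inequality completes the proof. ■

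## 4. THE COST OF MANY SMALL DIRECTIONS

Let $\ell\ge2$, $K\ge1$, $m$ and $d$ be integers and let $0<\delta\le1$. Assume

$$(4.1)\quad m\ge\ell\log(4n\ell^2/\delta),\qquad d\ge12\ell K,\qquad md\le n/2 .$$

Let $D$ be the $n\times n$ diagonal matrix in which each $\lambda_i$ from (3.1) occurs $d$ times, the other diagonal entries being $\lambda_0=0$. Define

$$(4.2)\quad B=UDU^T,\qquad F=B+\delta\Gamma,$$

where $U$ is a Haar distributed orthogonal matrix, and $\Gamma$ is independent of $U$ with independent $N(0,1)$ entries.

**Theorem 4.1**

Suppose a deterministic procedure with unlimited storage computes at most $\ell K$ adaptively chosen exact products $Fq$. Suppose it then returns an $n\times K$ matrix $X$ with orthonormal columns. Then, with probability at least $1-e^{-mdK/16}$,

$$(4.3)\quad \det(X^TBX)\ge\Big(2^{-43}\frac{md}{n\ell^2}\Big)^K.\qquad\blacksquare$$

The reduction to polynomials by rotational invariance is in the spirit of Chewi et al. (2024). Determinants were used to measure progress toward several eigenvectors by Simchowitz, El Alaoui and Recht (2018). Here the kernel fills most of the space, which will allow us to superpose many such matrices.

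**Proof**

Put $t=\ell K$ and $h=2t+K\le d/4$. By linearity we can assume that there are exactly $t$ queries $q_1,\dots,q_t$ and that they are orthonormal. Let $y_j=Fq_j$, and let a prime on a vector denote multiplication by $U^T$. The matrix $\tilde\Gamma=U^T\Gamma U$ is standard Gaussian and independent of $U$, and

$$(4.4)\quad y_j'=Dq_j'+\delta\xi_j,\qquad \xi_j=\tilde\Gamma q_j' .$$

*Step 1. Gaussian generators.* We construct $z_1,\dots,z_{t+K}$ with the following properties.

* All the $z_j$ and $\xi_j$ are independent standard Gaussian vectors.
* $q_j'$ is a linear combination of $z_1,\dots,z_j,y_1',\dots,y_{j-1}'$.
* Each column of $U^TX$ is a linear combination of the $z_j$ and $y_j'$.

Given $\tilde\Gamma$, the process consists of adaptive applications of $U^T$ and $U$, namely $q_j\mapsto q_j'$ and $y_j'\mapsto y_j$. At the end we apply $U^T$ to the columns of $X$. By invariance of Haar measure, at every stage $U$ is conditionally uniform among the orthogonal matrices which agree with the pairs $(v,v')$ found so far.

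Let $\mathcal V$ be the span of these vectors $v$ and let $\mathcal V'=U^T\mathcal V$. If the next argument of $U^T$ lies in $\mathcal V$, draw $z_j$ independently. Otherwise let $u$ be its normalized component orthogonal to $\mathcal V$. Then $u'$ is conditionally uniform on the unit sphere of $\mathcal V'^\perp$. Put $z_j=\chi u'+v$, where $\chi$ is an independent $\chi$ variable with $n-\dim\mathcal V$ degrees of freedom and $v$ is an independent standard Gaussian vector in $\mathcal V'$. Then $z_j$ is standard Gaussian given $\tilde\Gamma$ and the past. The two span properties follow by induction.

Finally, given $U$ and the auxiliary random variables, $q_j'$ depends on $\tilde\Gamma$ only through $\xi_1,\dots,\xi_{j-1}$. Since the $q_j'$ are orthonormal, $\xi_j$ is also standard Gaussian given the past. This proves independence.

Let $W$ be the $n\times h$ matrix with columns $z_j$ and $\xi_j$. Let $W_i$, $0\le i\le m$, consist of the rows belonging to $\lambda_i$. Put

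$$\Psi_i=\Psi(W_i),\qquad\Theta=\Psi_0+\frac1m\sum_{i=1}^m\Psi_i .$$

The $W_i$ are independent and $W_0$ has at least $md$ rows. Lemma 3.2 gives $\mathbb Ee^{md\Theta/8}\le2^{m+1}$. Since $d\ge24$,

$$\Pr(\Theta>K)\le2^{m+1}e^{-mdK/8}\le e^{-mdK/16}.$$

From now on we assume $\Theta\le K$. The rest of the proof is deterministic and holds for all values of the coefficients in the linear combinations above.

*Step 2. Polynomials.* Fix these coefficients. To each combination $v$ of the $z_j$ and $y_j'$ we assign a polynomial $\hat v(\lambda)$ with values in $\mathbb R^h$. To $z_j$ we assign its coordinate vector. To $y_j'$ we assign $\lambda\hat q_j(\lambda)+\delta e_j$, where $\hat q_j$ is the polynomial of $q_j'$ and $e_j$ is the coordinate vector of $\xi_j$. We extend this linearly. By (4.4), the $i$th block of $v$ equals $W_i\hat v(\lambda_i)$.

Let $Q(\lambda)=[\hat q_1(\lambda),\dots,\hat q_t(\lambda)]$. The subscript $\xi$ will select the $t$ rows corresponding to $\xi_1,\dots,\xi_t$. Note that $Q_\xi(\lambda)$ is strictly upper triangular. For real $\lambda,\lambda'$ and $\beta=(\lambda'-\lambda)/\delta$ we claim

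$$(4.5)\quad \hat v(\lambda')-\hat v(\lambda)=\beta\,Q(\lambda')\,\hat v_\xi(\lambda).$$

For $v=z_j$ both sides vanish. For $v=y_j'$ the left side is

$$(\lambda'-\lambda)\hat q_j(\lambda')+\lambda\big(\hat q_j(\lambda')-\hat q_j(\lambda)\big),$$

so (4.5) for $y_j'$ follows from (4.5) for $q_j'$. Induction proves the claim.

Let $Y(\lambda)$ have $k$ columns of the form $\hat v(\lambda)$, and put $f(\lambda)=(\operatorname{vol}Y(\lambda))^2$. Consider

$$\mathcal M=\begin{pmatrix}I-\beta Q_\xi(\lambda)&-Y_\xi(\lambda)\\ \beta Q(\lambda)&Y(\lambda)\end{pmatrix}.$$

Its upper left block has determinant one. By (4.5), $Q(\lambda')(I-\beta Q_\xi(\lambda))=Q(\lambda)$, and the Schur complement of that block is $Y(\lambda')$. Thus the maximal minors of $Y(\lambda')$ are those maximal minors of $\mathcal M$ which contain the first $t$ rows.

The variable $\beta$ occurs linearly and in only $t$ columns. The Cauchy-Binet formula therefore gives

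$$(4.6)\quad \deg f\le2t,\qquad f(\lambda')\le(\operatorname{vol}\mathcal M)^2 .$$

The volume of $\mathcal M$ is at most the product of the volumes of its two block columns. Hence

$$f(\lambda')\le2^kf(\lambda)\prod_{j=1}^t\big(1+\sqrt2\,|\beta|\,\sigma_j(Q(\lambda))\big)^2 .$$

Take $\lambda=\lambda_i$ with $i\ge1$, and $|\beta|\le1/n$. Since the $q_j'$ are orthonormal, $\|W_iQ(\lambda_i)\|\le1$. So $\sigma_j(Q(\lambda_i))\le\sigma_j(W_i^+)$, where $W_i^+$ is the pseudoinverse. By the definition of $\Psi$, and since $t\le d/12$ and $24\le d\le n/2$,

$$\prod_{j=1}^t\big(1+\sqrt2|\beta|\sigma_j(W_i^+)\big)\le e^{\Psi_i}\Big(1+\frac{46}{n\sqrt d}\Big)^t\le e^{\Psi_i+1}.$$

We have proved

$$(4.7)\quad f(\lambda')\le2^ke^{2+2\Psi_i}f(\lambda_i)\qquad\text{for }|\lambda'-\lambda_i|\le\delta/n .$$

*Step 3. The determinant.* Let $R$ be the orthogonal projector onto the range of $B$, so that $B\ge\ell^{-2}R$. Rotate the columns of $X$ so that $X^TRX$ is diagonal. Select the $k$ columns whose diagonal entries are at most $1/2$, and let $G$ be the corresponding $k\times k$ block. Then

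$$(4.8)\quad \det(X^TBX)\ge\ell^{-2K}2^{-(K-k)}\det G .$$

If $k=0$ we are done. Otherwise let $Y(\lambda)$ represent the selected columns of $U^TX$, and put $X_i=W_iY(\lambda_i)$. Then

$$G=\sum_{i=1}^mX_i^TX_i,\qquad X_0^TX_0=I-G\ge I/2 .$$

From (3.3) we get

$$2^{-k}\le(2^{10}n)^ke^{2\Psi_0}f(0),\qquad f(\lambda_i)\le(2^{10}/d)^ke^{2\Psi_i}\det(X_i^TX_i)\quad(i\ge1).$$

Concavity of $\log\det$ gives $\prod_{i=1}^m\det(X_i^TX_i)^{1/m}\le m^{-k}\det G$. Apply Lemma 3.1 with $\nu=2\ell K$ and $\omega=\delta/n$, and then (4.7). This yields

$$f(0)\le\Big(\frac{2^{11}}{md}\Big)^k\exp\Big(8K+2+\frac4m\sum_{i=1}^m\Psi_i\Big)\det G .$$

Consequently

$$\det G\ge\Big(\frac{md}{2^{22}n}\Big)^ke^{-8K-2-4\Theta}\ge\Big(\frac{md}{2^{22}n}\Big)^ke^{-14K}.$$

Since $e^{14}<2^{21}$, (4.8) implies (4.3). ■

## 5. LOWER BOUND FOR METHODS WITH BOUNDED STORAGE

**Theorem 5.1**

Let $S\ge n$, let $L\ge1$ be an integer and let $\ell\ge2$ be a power of two. Assume that, with $C_0=2^{59}$,

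$$(5.1)\quad \big(C_0L^2\ell^2/\zeta\big)^L\le\kappa,\qquad \ell^2\big(C_0L\log(n\kappa)\big)^L\le n^2/S .$$

Then

$$(5.2)\quad N(n,\kappa,\zeta,S)\ge\ell^L/2.\qquad\blacksquare$$

We superpose $L$ matrices from Section 4 at decreasing scales and show that their costs multiply. Kelner et al. (2022) proved a product law for separated scales when the dimension is unrestricted. Recursion over periods of an oracle is due to Blanchard (2024), building on Marsden et al. (2022). The union bound over states goes back to Borodin and Cook (1982).

A linear problem presents an additional difficulty. Two nearly equal queries reveal a new product if both are answered exactly. Our rule prevents this by remembering some earlier queries. A method might then use the rule as extra storage, so the proof also counts what the rule remembers.

**Proof**

*Step 1. The matrices.* Put

$$\eta=\frac{\zeta}{32L},\qquad\rho=\frac{2^{-55}\zeta}{L^2\ell^2},\qquad w_p=\tfrac12\rho^{p-1}\quad(1\le p\le L+1),$$

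$$\mu=w_{L+1},\qquad\delta=\frac{\mu}{3\sqrt n},\qquad m=\lceil2\ell\log(n\kappa)\rceil,\qquad d=\Big\lfloor\frac n{16Lm}\Big\rfloor .$$

Then $\sum_pw_p\le1$, and (5.1) gives $\mu\ge8/\kappa$. Let $s$ and $\Lambda$ be the least powers of two such that $s\ge S/n$ and $\Lambda\ge2^{12}L\log(n\kappa)$. Define

$$(5.3)\quad K_p=\min\big(\ell^{L+1-p},\ s\Lambda^{L+1-p}\big),\qquad1\le p\le L+1 .$$

Thus $K_{L+1}=1$. For $p\le L$ we have $K_p\ge2$, and $\ell K_{p+1}/K_p$ is a positive integer.

We verify (4.1) for $K=K_{p+1}$, $1\le p\le L$. The first condition follows from $4n\ell^2/\delta\le(n\kappa)^2$. The second follows from

$$16Lm\cdot12\ell K\le576\,L\log(n\kappa)\,\ell^2s\Lambda^{L-1}\le\ell^2\Lambda^LS/n\le n .$$

In particular $d\ge1$, so

$$(5.4)\quad \frac n{32L}\le md\le\frac n{16L},$$

which gives the third.

Let $(B_p,F_p)$, $1\le p\le L$, be independent copies of (4.2), with $F_p=B_p+\delta\Gamma_p$. Independently choose $a=\mu$ or $a=\mu/8$ with equal probabilities. Set

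$$(5.5)\quad H=\sum_{p=1}^Lw_pB_p,\qquad A=H+aI .$$

Then $A$ satisfies (2.1). Let $P$ be the orthogonal projector onto the kernel of $H$. We call the data *regular* if

$$(5.6)\quad \|Pg\|\ge\tfrac12\qquad\text{and}\qquad\delta\|\Gamma_p\|\le\mu\ \text{ for all }p .$$

The kernel has a rotationally invariant distribution and codimension at most $n/16$. By Markov's inequality the first condition fails with probability at most $1/12$. The second fails with probability at most $Le^{-n/2}$, since $\Pr(\|\Gamma_p\|>3\sqrt n)\le e^{-n/2}$ (see Davidson and Szarek (2001)).

*Step 2. The answers.* Fix a $\mu$-net of the unit sphere with at most $(3/\mu)^n\le\kappa^n-1$ points. The rule keeps $L+1$ lists of net points, initially empty. Let $\Pi_p$ be the orthogonal projector onto the span of list $p$.

**Algorithm 5.1**

Given $(x,\theta)$, answer $\theta g$ if $x=0$. Otherwise let $u$ be the net point nearest to $x/\|x\|$, and repeat the following. Ties are broken in a fixed way.

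(a) Compute

$$y=\sum_{p=1}^Lw_pF_p\Pi_pu,\qquad\Delta=\max_{1\le p\le L+1}w_p\|u-\Pi_pu\| .$$

(b) If $\Delta\le\eta\|y\|$, answer $\|x\|y+\theta g$ and wait for the next query.

(c) Otherwise append $u$ to a list $p$ at which the maximum is attained. If $p=L+1$, *stop*. If $p\le L$ and list $p$ now has $K_p$ members, empty the lists $1,\dots,p$.

Until the stop, list $L+1$ is empty and so $\Delta\ge\mu>0$. Hence every list is linearly independent.

The loop is finite. Otherwise consider the largest $p$ to which $u$ is appended infinitely often. Eventually no list with a larger index changes. Since $K_p\ge2$, after at most two more appends $u$ stays in list $p$, which is a contradiction.

We check (2.2) for regular data. In (a) we always have

$$(5.7)\quad \|y-Hu\|\le\sum_{p=1}^Lw_p\big(\|u-\Pi_pu\|+\delta\|\Gamma_p\|\big)\le(L+1)\Delta .$$

By homogeneity let $\|x\|=1$. When (b) applies,

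$$\|y-Ax\|\le(L+1)\Delta+2\mu\le4L\eta\|y\|=\zeta\|y\|/8 .$$

From $P(Ax+\theta g)=aPx+\theta Pg$ we get $|\theta|\le2\|Ax+\theta g\|+2a$. Since $a\le\Delta\le\|y\|/32$,

$$3\|Ax+\theta g\|\ge\|Ax\|-2a\ge\big(1-\tfrac18-\tfrac1{16}\big)\|y\|\ge\tfrac34\|y\| .$$

Thus (2.2) holds. For irregular data, and after a stop, the actual rule answers exactly. It therefore always satisfies (2.2).

In Steps 3 and 4 we consider Algorithm 5.1 itself, which is defined for all data and does not involve $a$. We run it against a method with fewer than $\ell^L/2$ steps and with a fixed random seed.

*Step 3. Periods.* A *period of level $p$* begins at the start of the run or just after list $p$ has been emptied. It ends when list $p$ is next emptied or the run ends. It is *complete* if it ends because list $p$ reaches $K_p$ members. At the beginning of such a period the lists $1,\dots,p$ are all empty.

Suppose the data are regular, and consider a complete period of level $p+1$, where $1\le p\le L$. Put $K=K_{p+1}$ and let $V=[u_1,\dots,u_K]$ be the full list. When $u_j$ was appended we had $\|y\|<\Delta/\eta$. So (5.7) gives

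$$\|Hu_j\|\le\frac{2\Delta}\eta=\frac{2w_{p+1}}\eta\operatorname{dist}\big(u_j,\operatorname{span}(u_1,\dots,u_{j-1})\big).$$

By Hadamard's inequality, $\operatorname{vol}(HV)\le(2w_{p+1}/\eta)^K\operatorname{vol}V$. Let $X$ be an orthonormal basis of the span of $V$. Since $w_pB_p\le H$ and $\det(X^THX)\le\operatorname{vol}(HX)$, we obtain from (5.4)

$$(5.8)\quad \det(X^TB_pX)\le\Big(\frac{2\rho}\eta\Big)^K=\Big(\frac{2^{-49}}{L\ell^2}\Big)^K<\Big(2^{-43}\frac{md}{n\ell^2}\Big)^K .$$

Now fix all $F_q$ with $q\ne p$. The *configuration* at the beginning of a period of level $p+1$ consists of the step number, the state of the method, and the lists with indices greater than $p+1$. It determines the pending query.

For each fixed configuration define a procedure as follows. It simulates the method and Algorithm 5.1 from that configuration until the period ends. It computes one product with $F_p$ whenever a vector is appended to list $p$. Since list $p$ is initially empty, these products determine every $F_p\Pi_pu$ which is needed. If the period is completed with at most $\ell K$ products, the procedure returns the basis $X$ above. Otherwise it ends within $\ell K$ products and returns a fixed $X$. Theorem 4.1 applies to this procedure.

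We distinguish two cases.

Case I. Let $K=\ell^{L-p}$. We consider only the initial configuration of the run. Its procedure violates (4.3) with probability at most $e^{-mdK/16}$.

Case II. Let $K=s\Lambda^{L-p}<\ell^{L-p}$. Then $p<L$ and $S\le nK/\Lambda$. The lists beyond $p+1$ have total capacity at most $2K/\Lambda$, and the step number is less than $\kappa$. Hence the number of all configurations is at most

$$2^S\,\kappa\,\kappa^{2nK/\Lambda}\le\exp\big(4nK\log\kappa/\Lambda\big)\le e^{mdK/32}.$$

The probability that any of their procedures violates (4.3) is at most $e^{-mdK/32}$.

Let $\mathcal E$ be the event that the data are regular and that none of these violations occurs for any $p$. We have $n\ge md\ge24m$, and $m\ge160L$ by (5.1). So

$$(5.9)\quad \Pr(\mathcal E)\ge1-\tfrac1{12}-2Le^{-120L}>\tfrac9{10}.$$

Comparing (4.3) with (5.8), we reach the following conclusion.

(5.10) On $\mathcal E$, a complete period of level $p+1$ contains more than $\ell K_{p+1}$ appends to list $p$, provided that it begins at the start of the run or Case II holds.

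*Step 4. Counting.* Assume that $\mathcal E$ holds and that a stop occurs. Put $M_p=\ell^{L+1-p}/K_p$. We show by downward induction that there are $M_p$ disjoint complete periods of level $p$, the first of which begins at the start of the run.

For $p=L+1$ this is the assumption that a stop occurs. Suppose it holds for $p+1$. In Case I we have $M_{p+1}=1$. So in both cases (5.10) applies to all the $M_{p+1}$ periods. In each of them list $p$ is initially empty, and before the last event of the period it is emptied only when full. Hence each begins with $\ell K_{p+1}/K_p$ complete periods of level $p$. Their total number is $M_p$.

A complete period of level 1 involves $K_1$ different vectors. Hence at least $K_1-1$ new queries arrive during it. The method has thus made at least $M_1(K_1-1)\ge\ell^L/2$ steps, contrary to our assumption. We conclude that on $\mathcal E$ there is no stop.

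*Step 5. The error.* The event $\mathcal E$ does not depend on $a$. On $\mathcal E$ the answers, and hence $\bar x$, are the same for both values of $a$. From $P\alpha=-Pg/a$ and $A\ge aI$ we get $1/(2a)\le\|\alpha\|\le1/a$. So (2.3) requires

$$\frac1{4a}\le\|\bar x\|\le\frac3{2a}.$$

These intervals are disjoint for $a=\mu$ and $a=\mu/8$. By (5.9) the probability of (2.3) is at most $1/2+1/10<2/3$.

This holds for every seed. Averaging over the seed, we find a matrix and an admissible rule for which the method succeeds with probability less than $2/3$. This proves (5.2). ■

**Corollary 5.1**

Fix $0<\gamma<1$ and let $n\to\infty$. Assume

$$(5.11)\quad \kappa\ge n,\qquad\log\kappa=o\Big(\frac{\log^2n}{\log\log n}\Big),\qquad\log(1/\zeta)=o(\log n).$$

If $S\le n^{2-\gamma}$, then $N(n,\kappa,\zeta,S)\ge\kappa^{1/2-o(1)}$. ■

**Proof**

We can assume $S\ge n$. Take $L=\lceil2\log\kappa/(\gamma\log n)\rceil$. Then $n^{\gamma/4}\le\kappa^{1/L}\le n^{\gamma/2}$ and $(C_0L\log(n\kappa))^L=n^{o(1)}$.

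Let $\ell$ be the largest power of two satisfying the first inequality of (5.1). Then $\ell^2=\kappa^{1/L}n^{-o(1)}=\kappa^{(1-o(1))/L}$. The second inequality holds for large $n$, and (5.2) gives the result. ■

For fixed $\zeta$ and $\kappa=n^{\log\log n}$, this bound exceeds every polynomial in $n$ and $\log\kappa$. Arbitrarily high polynomial bounds also persist when the errors are polynomially small.

**Corollary 5.2**

Fix $0<\gamma<1$, $b>0$ and an integer $L\ge1$. If $\zeta=n^{-b}$, $\kappa=n^{L(\gamma+b)}$ and $S\le n^{2-\gamma}$, then $N(n,\kappa,\zeta,S)\ge n^{L\gamma/2-o(1)}$. ■

**Proof**

Apply Theorem 5.1 with the largest power of two $\ell\le n^{\gamma/2}(\log n)^{-L}$. ■

## 6. SHARPNESS OF THE LOWER BOUND

We first show that the exponent $1/2$ is attained with little storage. We nest shifted problems, as in proximal point methods (see Frostig et al. (2015)), and solve each by the Chebyshev method with its limiting coefficients. The error formula below is the stationary form of the one in Woźniakowski (1975, Section 3); see also Golub and Overton (1988). In this section $C$ denotes a sufficiently large absolute constant.

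**Theorem 6.1**

If $\zeta\le(\log\kappa)^{-2}$ and $S\ge Cn\log^2(n\kappa)$, then $N(n,\kappa,\zeta,S)\le\kappa^{1/2+o(1)}$ as $\kappa\to\infty$. ■

**Proof**

Put $L=\lceil2\log\kappa/\log\log\kappa\rceil$, $\sigma=\kappa^{-1/L}$, $\eta_0=(\log\kappa)^{-2}$ and $\beta_0=\kappa^{-3}$. For large $\kappa$ we have $20L\eta_0\le\sigma\le1/4$. Define

$$A_0=A,\qquad A_{j+1}=A_j(A_j+\sigma I)^{-1}.$$

Since $A_{j+1}^{-1}=I+\sigma A_j^{-1}$, we have $0<A_j\le I$ and $A_L\ge I/3$.

Suppose that for any $u$ we can compute $A_j(u-\alpha)$ with error at most $\eta\|A_j(u-\alpha)\|+\beta$, where $\eta_0\le\eta\le2\eta_0$ and $\beta\ge\beta_0$. For $j=0$ this holds with $(\eta_0,\beta_0)$ by (2.2).

We compute $w=A_{j+1}(v-\alpha)$ as follows. The vector $u^*=v-w$ solves $A_j(u-\alpha)+\sigma(u-v)=0$. Put $q=(\sqrt{1+\sigma}-\sqrt\sigma)/(\sqrt{1+\sigma}+\sqrt\sigma)$ and iterate

$$(6.1)\quad u_{k+1}=u_k+q^2(u_k-u_{k-1})-\frac{(1-q)^2}{\sigma}\big(y_k+\sigma(u_k-v)\big),\qquad u_{-1}=u_0=v .$$

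Here $y_k$ is the computed value of $A_j(u_k-\alpha)$, and each iterate is stored with error at most $\beta_0$. Note that $q\ge1/4$ and $1-q\ge\sqrt\sigma$.

The errors $e_k=u_k-u^*$ satisfy

$$e_{k+1}=2qJe_k-q^2e_{k-1}-\frac{(1-q)^2}\sigma\xi_k,\qquad\|\xi_k\|\le\eta(\sigma\|w\|+\|e_k\|)+2\beta,$$

with a symmetric matrix $J$, $\|J\|\le1$. The Chebyshev polynomials of the second kind satisfy $\|U_k(J)\|\le k+1$. Solving the recurrence, we get

$$\|e_k\|\le(2k+1)q^k\|w\|+\frac{(1-q)^2}\sigma\sum_{i=1}^ki\,q^{i-1}\|\xi_{k-i}\| .$$

We have $\eta/\sigma\le1/10$ and

$$(2k+1)q^{k/2}\le\frac4{\sqrt\sigma},\qquad(1-q)^2\sum_{i\ge1}iq^{i-1}=1,\qquad(1-q)^2\sum_{i\ge1}iq^{i/2-1}\le5 .$$

Induction on $k$ now gives

$$(6.2)\quad \|e_k\|\le\frac{\eta\|w\|+2\beta/\sigma}{1-\eta/\sigma}+\frac8{\sqrt\sigma}\,q^{k/2}\|w\| .$$

After $k=O(\sigma^{-1/2}\log\log\kappa)$ steps, $v-u_k$ approximates $w$ with $(\eta,\beta)$ replaced by $(\eta+3\eta^2/\sigma,\ 3\beta/\sigma)$. Through all $L$ levels $\eta$ therefore stays at most $2\eta_0$, and $\beta\le1/\kappa$.

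Since $\|I-A_L\|\le2/3$ and $\|\alpha\|\ge1$, two steps of $x:=x-A_L(x-\alpha)$ from $x=0$ give (2.3) for large $\kappa$. The number of evaluations is at most $2\sqrt\kappa\,(C\log\log\kappa)^L=\kappa^{1/2+o(1)}$.

We store $O(L)$ vectors. By (6.2) their norms are at most $(C/\sqrt\sigma)^L\kappa=\kappa^{O(1)}$. So each takes $O(n\log(n\kappa))$ bits. ■

Next we show that the lower bound disappears once a few $n\times n$ matrices can be stored. We combine the secant update of Broyden (1965) with space dilation (see Shor (1985)).

**Algorithm 6.1**

Set $x=0$ and $R=Y=I$, and repeat the following.

Evaluate $r\approx Ax+g$, and return $x$ if $\|r\|\le1/(4\kappa)$. If there is a unit vector $v$ with $\|Yv\|<1$, take it. Otherwise take $v=Y^{-1}r/\|Y^{-1}r\|$. Evaluate $y\approx ARv$ and perform the first applicable operation:

(a) if $\|y-Yv\|\ge\frac14\max(1,\|Yv\|)$, set $Y:=Y+(y-Yv)v^T$;

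(b) if $\|Yv\|<1$, set $R:=R(I+vv^T)$ and $Y:=Y(I+vv^T)$;

(c) set $x:=x-RY^{-1}r$.

**Theorem 6.2**

If $\zeta\le1/25$, $\kappa\ge2$ and $S\ge Cn^2\log(n\kappa)$, then $N(n,\kappa,\zeta,S)\le Cn\log\kappa$. ■

**Proof**

First assume exact storage and relative errors at most $1/20$. Put $Z=AR$, $E=Y-Z$ and $\Delta=\|y-Yv\|$. Then $\|y-Zv\|\le\|y\|/19$. Initially the Frobenius norms satisfy $\|Z\|_F^2\le n$ and $\|E\|_F^2\le n$.

In case (a), $\|y\|\le5\Delta$. The norm of $Ev$ falls from at least $14\Delta/19$ to at most $5\Delta/19$, and $E$ is unchanged on $v^\perp$. So $\|E\|_F^2$ decreases by at least $0.029$.

In case (b), $\|Zv\|\le1.32$ and $\|Ev\|\le0.32$. So $\|Z\|_F^2$ increases by at most $5.3$, $\|E\|_F^2$ increases by at most $0.31$, and $\det Z$ doubles.

In case (c), $\|Ev\|\le0.32\|Yv\|$. The new residual is $(Ax+g-r)+EY^{-1}r$, and its norm is at most $0.4\|Ax+g\|$.

After $k$ operations (b),

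$$2^k\kappa^{-n}\le\det Z\le(\|Z\|_F^2/n)^{n/2}\le(1+6k/n)^{n/2}.$$

Hence $k=O(n\log\kappa)$. There are then $O(n+k)$ operations (a) and $O(\log\kappa)$ operations (c). At termination $\|x-\alpha\|\le\kappa\|Ax+g\|\le1/2$, which gives (2.3).

These estimates bound the norms of $R,R^{-1},Y,x,r$ by $(n\kappa)^{O(1)}$. Now round $R,Y,x,r$, whenever they change, to absolute precision $(n\kappa)^{-c}$ with a large constant $c$. Until termination the stored $r$ still has relative error at most $1/20$. Each rounding changes $\|E\|_F^2$, $\|Z\|_F^2$ and $\log\det Z$ by less than $10^{-3}$, and the residual by less than $10^{-3}/\kappa$. By induction over the steps, the same norm bounds and counts hold with slightly different constants. The storage is $O(n^2\log(n\kappa))$ bits. ■

Combining Corollary 5.1 with these two theorems we get the following.

**Corollary 6.1**

Fix $0<\gamma<1$. Assume (5.11) and $\zeta\le(\log\kappa)^{-2}$. Then

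$$N(n,\kappa,\zeta,S)=\begin{cases}\kappa^{1/2+o(1)}&\text{if }\ Cn\log^2(n\kappa)\le S\le n^{2-\gamma},\\[2pt] O(n\log\kappa)&\text{if }\ S\ge Cn^2\log(n\kappa).\end{cases}\qquad\blacksquare$$

We end with the limits of the lower bound. It is asymptotic, and its constants are large. The errors in Algorithm 5.1 depend on earlier queries. Thus the theorem restricts what can be guaranteed from (2.2), and makes no claim about independent random errors or a particular rounding mode. It does not apply to a method which can read the entries of $A$ exactly or request further digits of a residual.

Two questions remain open. The first is whether a similar threshold exists for $\kappa\zeta\le1$, in particular for exact products. The second is whether the exponent $1/2$ persists for condition numbers beyond the range (5.11).
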